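\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}[Theorem]
\newtheorem{definition}{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\pk}{\mathbf{p}_k}
\newcommand{\qk}{\mathbf{q}_k}
\newcommand{\Ek}{\mathcal{E}_k}
\newcommand{\SR}{\mathbf{SR}_k}
\newcommand{\Rk}{\mathbf{R}_k}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}

\title{Sharp Certification at Every Order for \\ Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smoothed classifier can be certified from its derivatives at the input point. For Gaussian noise of scale $\sigma$, Mohapatra et al.\ computed the best certificate that uses the value and the gradient. They also showed that all derivatives together determine the true safety region.

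We treat every order in between. 1) We solve the order-$k$ certification problem and give an exact, dimension-free formula for its worst-case loss. 2) We show that this loss has a sharp threshold: at distance $\sigma(\sqrt{2k}+t)$ it converges to $\Phi(t)$. In particular, order $(1+o(1))d\rho^2/(2\sigma^2)$ is necessary and sufficient for the certificates of all classifiers to be nearly exact on an $\ell_\infty$ ball of radius $\rho$. 3) We determine, up to absolute constants, how far order $k$ can reach under the best smoothing measure of a given variance. One explicit i.i.d.\ noise is optimal for all orders, dimensions and symmetric norms. Its $\ell_1$ range grows like $k$, against $\sqrt{k}$ for the Gaussian. The matching bound extends the known impossibility results from order zero to every finite order.
\end{abstract}

\section{Introduction}

A robustness certificate for an input $x$ is a \textit{safety region} on which the prediction provably stays the same. \textit{Randomized smoothing} \cite{lecuyer,cohen} obtains such regions for an arbitrary \textit{base classifier} $f$ by averaging it over noise. The standard certificate uses one number, the value $g(x)$ of the resulting \textit{smoothed classifier}. It can be far from the truth, and for $p>2$ its $\ell_p$ radius must decay with the dimension $d$ \cite{blum,kumar,yang}.

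Mohapatra et al.\ \cite{mohapatra} proposed using the derivatives of $g$ at $x$ as well. For Gaussian noise they solved the first-order problem (their Theorem~3). They also proved that $g$ equals its Taylor series everywhere (their Theorem~2), so that the certificate of infinite order is exact and escapes the impossibility results. This leaves three questions. What is the certificate of order $k$? How large must $k$ be for it to be accurate at a given distance? Which noise makes the best use of $k$ orders? We answer them as follows.

\begin{enumerate}
\item We identify the worst-case classifier at every order. We also give a certificate that needs only $k+1$ directional derivatives (Theorem~\ref{thm: cert}). Orders zero and one recover the certificates of \cite{cohen} and \cite{mohapatra,levine}.

\item We compute the worst-case loss of both certificates exactly (Theorem~\ref{thm: loss}). At a fixed distance $\sigma r$ it is $\Theta\big((er^2/(2k+2))^{(k+1)/2}\big)$. It rises from $0$ to $1$ in a window of width $\Theta(\sigma)$ around $\sigma\sqrt{2k}$.

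\item We describe the certificate of an individual classifier (Theorem~\ref{thm: horizon}). Up to a vanishing error, $k$ orders are worth as much as knowing $f$ on the near side of a hyperplane at distance $\sigma\sqrt{2k}$. For classifiers bounded away from $0$ and $1$ they are worth no more.

\item We show that the best region attainable at order $k$, over all smoothing measures of variance $\sigma^2$ per coordinate, is $\sigma\big((k+1)B_1+\sqrt{k+1}\,B_2\big)$ up to constants (Theorem~\ref{thm: measure}). Here $B_p$ is the unit $\ell_p$ ball. So a constant $\ell_\infty$ radius requires order $\Omega(d)$ in the worst case, whatever the noise.
\end{enumerate}

These results concern the information contained in the derivatives. Section~\ref{sec: est} covers inexact derivatives, but we propose no new estimators and report no experiments.

\section{Background and Related Works}

\subsection{Related Works}

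\textbf{Certificates Using Additional Information.} The closest works are \cite{mohapatra} and the concurrent paper of Levine et al.\ \cite{levine}, who showed that the gradient can improve the $\ell_2$ radius only modestly. Zhang and Frank \cite{zhang} carry gradient certificates over to regression. None of these computes a certificate from derivatives of order two or more. Li et al.\ \cite{dsrs} and Ettedgui et al.\ \cite{ettedgui} probe $f$ with additional noise distributions. The former obtain large radii under a concentration assumption on $f$. The latter approach the exact certificate with a number of distributions exponential in $d$.

\textbf{Impossibility Results.} For $p\ge2$ and a constant confidence gap, noise with $\E\|X\|_2^2\le\sigma^2d$ gives a zeroth-order $\ell_p$ radius of $O(\sigma d^{1/p-1/2})$ \cite{blum}; see also \cite{kumar,yang}. We know of no earlier version for order $k$.

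\textbf{Moment Problems and Approximation.} Theorem~\ref{thm: cert} applies classical tools: the generalized Neyman--Pearson lemma \cite{dantzig,chernoff}, as suggested in \cite{mohapatra}, and the Markov--Krein theory of bounded densities with given moments \cite{krein}. That theory also underlies the formula in Theorem~\ref{thm: loss}. Our main work is in the sharp estimates and in Theorem~\ref{thm: measure}. Lemma~\ref{lem: schwarz} uses the Bargmann transform \cite{bargmann}, and Lemma~\ref{lem: kernel} is an $L^1$ form of the Mhaskar--Saff inequality \cite{mhaskar}. Weighted polynomials are used to extrapolate entire functions from samples in \cite{batenkov}. Related $L^2$ approximation problems are studied in \cite{koehler}, by complex analysis, and in \cite{shim}. The density in Section~\ref{sec: measure} is due to Bohman \cite{bohman}. Sums of $\ell_1$ and $\ell_2$ balls, and their analysis by blocks of coordinates, come from the study of Rademacher sums \cite{montgomery}.

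\subsection{Preliminaries and Notations}

We use the top-class-versus-rest reduction of \cite{mohapatra}. A base classifier is then an element of the set $\F$ of measurable functions $\rr^d\to[0,1]$. We place the input at $x=0$ and \textit{measure all lengths in units of $\sigma$}.

A smoothing measure is a smooth probability density $\mu$ whose derivatives are all integrable. For bounded $u$ and $X\sim\mu$, put $g_u(\delta)=\E\,u(\delta+X)$ and $J_ku=(D^\alpha g_u(0))_{|\alpha|\le k}$. We write $g=g_f$. The best certificate of order $k$, its safety region and its worst-case loss are
\begin{gather*}
\pk(\delta)=\min\{g_h(\delta)\mid h\in\F,\ J_kh=J_kf\},\qquad \SR=\{\delta\mid\pk(\delta)>\tfrac12\},\\
\Delta_k(\delta)=\sup_{f\in\F}\big(g(\delta)-\pk(\delta)\big).
\end{gather*}
Restricting to hard, $\{0,1\}$-valued classifiers changes none of these quantities (Lemma~\ref{lem: hard}).

\begin{definition}[Range of Order $k$]
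Fix a norm and a margin $\epsilon\in(0,\frac12)$. The range $\Rk(\epsilon)$ is the supremum of all $R$ such that, for every $f\in\F$, the region $\SR$ contains every $\delta$ with $\|\delta\|\le R$ and $g(\delta)\ge\frac12+\epsilon$.
\end{definition}

We write $\varphi,\Phi$ for the standard normal density and CDF, $\He_j$ for the monic Hermite polynomials, and $\Pk$ for the real polynomials of degree at most $k$. The variables $Z\in\rr^d$ and $T\in\rr$ are standard Gaussian, and $C$ denotes absolute constants. Throughout,
\[ n=k+1,\qquad a=\sqrt{2n},\qquad \delta=rv\quad\text{with } r>0,\ \|v\|_2=1. \]

\section{Gaussian Smoothing at Every Order}
\label{sec: gauss}

In this section $\mu=\mathcal N(0,I)$. Let $L_\delta(z)=e^{\delta^Tz-r^2/2}$. Let $f_v(t)=\E f(tv+Z^\perp)$, where $Z^\perp$ is the component of $Z$ orthogonal to $v$. Then
\[ g(\delta)=\E[f(Z)L_\delta(Z)]=\int f_v(t)\varphi(t-r)\,dt. \]
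All proofs are in the appendix.

\subsection{Certification Using Order-$k$ Information}

We call $f$ a \textit{threshold classifier of degree $k$} if $f=\one\{P>0\}$ almost everywhere for some nonzero $P\in\Pk$.

\begin{Theorem}[Order-$k$ Certificate]
\label{thm: cert}
Let $f\in\F$ and $k\ge0$.

\textup{(a)} If $f$ is a threshold classifier of degree $k$, then $\pk=g$. Otherwise there is $P\in\Pk$ such that $h=\one\{L_\delta<P\}$ satisfies $J_kh=J_kf$, and $\pk(\delta)=g_h(\delta)$ for every such $P$.

\textup{(b)} Let $y^{(j)}=\partial_v^jg(0)$. The system
\begin{equation}
\label{eq: system}
\sum_{i=0}^k(-1)^i\Phi(w_i)=y^{(0)},\qquad \sum_{i=0}^k(-1)^i\He_{j-1}(w_i)\varphi(w_i)=-y^{(j)}\quad(1\le j\le k)
\end{equation}
has a solution $+\infty\ge w_0\ge\dots\ge w_k\ge-\infty$. For every solution and every $r>0$,
\[ \qk(rv):=\sum_{i=0}^k(-1)^i\Phi(w_i-r) \]
is the minimum of $g_h(rv)$ over all $h\in\F$ with these $k+1$ directional derivatives. In particular, $\qk\le\pk\le g$.
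\end{Theorem}

For $k=0$ this is the bound of \cite{cohen}. For $k=1$, part (a) gives the worst-case classifier of \cite[Theorem~3]{mohapatra}, and part (b) gives the slab certificate of \cite{mohapatra,levine}.

\subsection{Exact Loss and Rate of Convergence}

Let $w^*$ solve \eqref{eq: system} for the constant classifier $\frac12$, that is, for $y^{(0)}=\frac12$ and $y^{(1)}=\dots=y^{(k)}=0$. Define
\[ \Ek(r)=1-2\sum_{i=0}^k(-1)^i\Phi(w_i^*-r). \]

\begin{Theorem}[Exact Loss at Order $k$]
\label{thm: loss}
For every $d\ge1$ and $k\ge0$,
\[ \Delta_k(\delta)=\sup_{f\in\F}\big(g(\delta)-\qk(\delta)\big)=\Ek(r), \]
and a hard classifier attains both suprema. For $r\le a$,
\begin{equation}
\label{eq: rate}
0.3\,e^{-r^2/2}\Big(\frac{er^2}{2n}\Big)^{n/2}\le\Ek(r)\le e^{-r^2/4}\Big(\frac{er^2}{2n}\Big)^{n/2}\le e^{-(a-r)^2/2}.
\end{equation}
For $k\ge2$,
\begin{equation}
\label{eq: profile}
\sup_{r>0}\big|\Ek(r)-\Phi(r-a)\big|\le Ck^{-1/6}\log k.
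\end{equation}
\end{Theorem}

\textbf{Discussion.} Theorem~\ref{thm: loss} is a sharp finite-order form of the asymptotic optimality proved in \cite{mohapatra}. It also shows that mixed derivatives add nothing in the worst case. Applying Cauchy--Schwarz to the Taylor remainder would give the bound $(\sum_{j>k}r^{2j}/j!)^{1/2}$. That bound needs $k\approx er^2$ for large $r$, whereas the true requirement is $k\approx r^2/2$.

\subsection{The Safety Region of a Given Classifier}

The threshold at $a$ also governs individual classifiers. Let
\[ g^{[a]}(\delta)=\int_{-\infty}^af_v(t)\varphi(t-r)\,dt. \]
This is the certificate obtained by knowing $f$ exactly on $\{v^Tz\le a\}$ and knowing nothing elsewhere. For $\eta\in(0,\frac12]$ define $b_\eta>a$ by
\[ \xi(b_\eta)=\log\frac1\eta,\qquad\text{where }\ \xi(b)=\int_a^b\sqrt{t^2-a^2}\,dt. \]
Since $\xi(a+s)\ge\max\{s^2/2,\frac23\sqrt{2a}\,s^{3/2}\}$, we have
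\begin{equation}
\label{eq: b}
b_\eta-a\le\min\Big\{\sqrt{2\log(1/\eta)},\ n^{-1/6}\log^{2/3}(1/\eta)\Big\}.
\end{equation}

\begin{Theorem}[Certificate of a Given Classifier]
\label{thm: horizon}
\textup{(a)} For every $f\in\F$ and $k\ge2$,
\[ \pk(\delta)\ge\qk(\delta)\ge g^{[a]}(\delta)-Ck^{-1/6}\log k. \]
\textup{(b)} Suppose $\eta\le f\le1-\eta$. Then $\pk(\delta)\le\Phi(b_\eta-r)$ for every $k\ge0$, so that $\SR\subset b_\eta B_2$. For $k\ge2$,
\[ \pk(\delta)\le g^{[a]}(\delta)+Ck^{-1/6}\log(k/\eta). \]
\end{Theorem}

For example, $f\equiv\frac34$ has infinite true radius. Its certified $\ell_2$ radius is about $0.67$ at order zero and about $1.12$ at order one. At order $k$ it is $\sqrt{2k}-\Phi^{-1}(\frac23)+o(1)$.

It was shown in \cite{mohapatra} that the gradient certifies the entire halfspace of a linear classifier. Threshold classifiers are the only ones for which this can happen.

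\begin{Corollary}[Dichotomy]
\label{cor: dichotomy}
For every $f\in\F$, either $f$ is a threshold classifier of degree $k$ and $\SR=\{g>\frac12\}$, or $\SR$ is bounded.
\end{Corollary}

\begin{Corollary}[$\ell_p$ Norm Range of Gaussian Smoothing]
\label{cor: range}
In the $\ell_2$ norm, $\Rk(\epsilon)\ge a-\sqrt{2\log(1/\epsilon)}$ for every $k$. For fixed $\epsilon$ and uniformly in $d$,
\[ \Rk(\epsilon)=\sqrt{2k}+\Phi^{-1}(\epsilon)+o(1)\qquad(k\to\infty). \]
The $\ell_p$ range equals $\min\{1,d^{1/p-1/2}\}$ times the $\ell_2$ range.
\end{Corollary}

In the original units, the least order with $\ell_\infty$ range $\rho$ is therefore $(1+o(1))\,d\rho^2/(2\sigma^2)$ as $d\rho^2/\sigma^2\to\infty$.

\section{An Optimal Smoothing Measure for Every Order}
\label{sec: measure}

We now let the noise vary subject to $\E\|X\|_2^2\le d$, the budget used by the Gaussian. A set or a norm is \textit{symmetric} if it is invariant under permutations and sign changes of the coordinates. Put
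\[ K_m=mB_1+\sqrt m\,B_2,\qquad \nu(t)=\frac{4}{\pi^2}\,\frac{\cos^2(\pi t/2)}{(1-t^2)^2}. \]

\begin{Theorem}[Optimal Region at Order $k$]
\label{thm: measure}
\textup{(a)} The product $\nu^{\otimes d}$ is a smoothing measure with $\E\|X\|_2^2=d$. Under this measure, for all $k\ge0$ and $c>0$,
\[ \Delta_k(\delta)\le(12c)^{k+1}\qquad\text{for all }\delta\in cK_{k+1}. \]
\textup{(b)} Let $\mu$ be any smoothing measure with $\E\|X\|_2^2\le d$. Let $4^{-d}\le\eta\le\frac14$, $f\equiv1-\eta$ and $m=k+\lceil\log_4(1/\eta)\rceil$. Then every symmetric convex subset of $\SR$ is contained in $800K_m$.
\end{Theorem}

The classifier in (b) has infinite true radius. By Lemma~\ref{lem: hard} it can be replaced by a hard classifier with the same $\SR$ and with $g$ uniformly close to $1-\eta$.

\begin{Corollary}[Simultaneous Optimality]
\label{cor: optimal}
Fix a symmetric norm, and let $\iota$ be the radius of its largest centered ball inside $K_{k+1}$. Every smoothing measure with $\E\|X\|_2^2\le d$ has $\Rk(\frac14)\le800\,\iota$, while $\nu^{\otimes d}$ has $\Rk(\frac14)\ge\iota/50$. For $\ell_p$ norms the ranges are as in Table~\ref{tbl: range}.
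\end{Corollary}

\begin{table}[h]
\centering
\caption{The $\ell_p$ range $\Rk(\frac14)$ up to absolute constants, with $n=k+1$.}
\label{tbl: range}
\begin{tabular}{l|ccc}
\toprule
 & $n\le d,\ p\le2$ & $n\le d,\ p\ge2$ & $n\ge d$\\
\midrule
Gaussian & $\sqrt n$ & $\sqrt n\,d^{1/p-1/2}$ & $\sqrt n\min\{1,d^{1/p-1/2}\}$\\
Best possible, attained by $\nu^{\otimes d}$ & $n^{1/p}$ & $\sqrt n\,d^{1/p-1/2}$ & $n\,d^{1/p-1}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Impossibility Remark:} At $k=0$ the middle column is the barrier of \cite{blum,kumar,yang}. It disappears at infinite order, as argued in \cite{mohapatra}. At every order $k<d$, however, it holds for every noise with an extra factor $\sqrt{k+1}$, and this factor is optimal.

\section{Certification from Estimated Derivatives}
\label{sec: est}

For every $P\in\Pk$, the pointwise inequality $fL_\delta\ge fP-(P-L_\delta)_+$ gives
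\[ g(\delta)\ge\E[f(Z)P(Z)]-\E\big(P(Z)-L_\delta(Z)\big)_+ . \]
For the polynomial of Theorem~\ref{thm: cert}(a), the right side equals $\pk(\delta)$. Its first term is linear in $J_kf$, so it can be minimized over any confidence set. The optimal worst-case loss is in fact attained by one linear rule whose coefficients do not depend on $f$.

\begin{Proposition}
\label{prop: est}
Let $P^*=\sum_{j=0}^kc_j\He_j$ interpolate $e^{rt-r^2/2}$ at $w_0^*,\dots,w_k^*$. Suppose that estimates $\hat y^{(j)}$ satisfy $\sum_{j=0}^k(\hat y^{(j)}-y^{(j)})^2/j!\le\tau^2$. Then
\[ \hat{\mathbf q}=\sum_{j=0}^kc_j\hat y^{(j)}+\frac{1-c_0-\Ek(r)}2-2\cdot3^k\tau
\quad\text{satisfies}\quad 0\le g(\delta)-\hat{\mathbf q}\le\Ek(r)+4\cdot3^k\tau. \]
\end{Proposition}

For a fixed margin and large $r$, precision $\tau=e^{-O(r^2)}$ thus suffices in every dimension. Precision of this kind is also necessary. Setting $f$ to zero on $\{v^Tz>r\}$ makes $g(\delta)\le\frac12$. By Bessel's inequality, it moves the derivatives by at most $e^{-r^2/4}$ in the norm above.

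\section{Conclusion and Future Work}

We have determined what $k$ orders of derivatives can certify in the worst case. The answer is exact for Gaussian noise and sharp up to constants for the best noise of a given variance. The constants in Theorem~\ref{thm: measure} are not optimized. Two computational problems are not addressed here. Estimating all derivatives by sample means is expensive, since there are $\binom{d+k}{k}$ of them. Also, turning $\qk$ into a radius requires a minimization over directions, for which we give no efficient algorithm.

\section*{Broader Impact}

The results can help practitioners judge whether higher-order information is worth its cost for a given threat model. They concern the stability of a prediction and say nothing about its correctness. Two noises of equal variance may also give different accuracies, so $\nu^{\otimes d}$ would need empirical evaluation before use.

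\newpage
\appendix
\section*{\centering Appendix}

\section{Mathematical Preliminaries}

\paragraph{Hermite Moments} Under Gaussian smoothing, $D^\alpha g_u(0)=\E[u(Z)\prod_i\He_{\alpha_i}(Z_i)]$. Hence $J_kh=J_kf$ if and only if $\E[(h-f)(Z)P(Z)]=0$ for all $P\in\Pk$. We then say that $h$ and $f$ have the same moments. Likewise $y^{(j)}=\E[f_v(T)\He_j(T)]$. The polynomials $\He_j/\sqrt{j!}$ are orthonormal.

\paragraph{Interpolation Remainder} Let $P\in\Pk$ interpolate a smooth function $F$ at distinct points $w_0,\dots,w_k$, and put $\omega(t)=\prod_i(t-w_i)$. For each $t$ there is a real $t'$ with $F(t)-P(t)=\omega(t)F^{(n)}(t')/n!$.

\paragraph{Lyapunov's Convexity Theorem} Let $\psi_1,\dots,\psi_N$ be integrable on a cube $Q$, and let $h:Q\to[0,1]$ be measurable. Then some measurable $A\subset Q$ satisfies $\int_A\psi_i=\int_Qh\psi_i$ for all $i$.

\paragraph{Gaussian Hypercontractivity} For $P\in\Pk$ we have $\|P\|_4\le3^{k/2}\|P\|_2$ in the Gaussian $L^p$ norms. Together with H\"older's inequality $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, this gives $\|P\|_2\le3^k\|P\|_1$.

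\begin{Lemma}[Hard Classifiers]
\label{lem: hard}
Let $\mu$ be a smoothing measure, $h\in\F$, $\delta\in\rr^d$ and $\epsilon>0$. There is a $\{0,1\}$-valued $h'$ with $J_kh'=J_kh$, $g_{h'}(\delta)=g_h(\delta)$ and $\sup|g_{h'}-g_h|\le\epsilon$.
\end{Lemma}
\begin{proof}
Tile $\rr^d$ by cubes of side $s$. On each cube apply Lyapunov's theorem to the functions $1$, $\mu(\cdot-\delta)$ and $D^\alpha\mu$ for $|\alpha|\le k$. The union of the resulting sets has an indicator $h'$ satisfying both equalities. For $y\in\rr^d$, let $c_Q$ be the mean of $\mu(\cdot-y)$ on $Q$. Since $h'-h$ has mean zero on each cube, the $L^1$ Poincar\'e inequality gives
\[ |g_{h'}(y)-g_h(y)|\le\sum_Q\int_Q|\mu(z-y)-c_Q|\,dz\le C_d\,s\,\|\nabla\mu\|_{L^1}. \]
It remains to take $s$ small.
\end{proof}

\begin{Lemma}[Generalized Neyman--Pearson Lemma \cite{dantzig,chernoff}]
\label{lem: np}
\textup{(i)} If $h\in\F$ has the same moments as a threshold classifier of degree $k$, then the two agree almost everywhere.

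\textup{(ii)} Let $\psi\notin\Pk$ be real analytic with $\E|\psi(Z)|<\infty$, and let $f\in\F$. There are $\lambda\ge0$ and $P\in\Pk$, not both zero, such that $\one\{\lambda\psi<P\}$ has the same moments as $f$.
\end{Lemma}
\begin{proof}
(i) The function $(\one\{P>0\}-h)P$ is nonnegative and has mean zero, and $P\ne0$ almost everywhere.

(ii) By weak-$*$ compactness of $\F$, some $h$ minimizes $\E[h\psi]$ subject to $J_kh=J_kf$. The point $(J_kh,\E[h\psi])$ lies on the boundary of the convex set $\{(J_kh',\E[h'\psi]+t)\mid h'\in\F,\ t\ge0\}$. So some nonzero linear functional attains its minimum over the set at this point. Its last coefficient $\lambda$ is nonnegative, because $t$ is unbounded. Thus $h$ minimizes $\E[h(\lambda\psi-P)]$ over all of $\F$ for some $(\lambda,P)\ne0$. The analytic function $\lambda\psi-P$ is nonzero, so it vanishes only on a null set. Hence $h=\one\{\lambda\psi<P\}$ almost everywhere.
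\end{proof}

\section{Proofs for Gaussian Smoothing at Every Order}

\subsection{Certification Using Order-$k$ Information}

\begin{proof}[Proof of Theorem~\ref{thm: cert}]
(a) The first claim is Lemma~\ref{lem: np}(i). Otherwise apply Lemma~\ref{lem: np}(ii) with $\psi=L_\delta$. Part (i) rules out $\lambda=0$, so we may rescale to $\lambda=1$. Now let $h=\one\{L_\delta<P\}$ and $h'\in\F$ both have the moments of $f$. Then
\begin{equation}
\label{eq: np}
g_{h'}(\delta)-g_h(\delta)=\E[(h'-h)(L_\delta-P)]\ge0,
\end{equation}
because the integrand is nonnegative.

(b) For an ordered tuple $w$, let $h_w(t)=\sum_i(-1)^i\one\{t<w_i\}\in\{0,1\}$. Its smoothing at $r$ is $\sum_i(-1)^i\Phi(w_i-r)$. Differentiating at $r=0$ shows that \eqref{eq: system} holds exactly when $h_w$ has the moments of $f_v$.

For existence, apply Lemma~\ref{lem: np}(ii) to $f_v$ with $\psi=t^{k+1}$. The polynomial $Q=\lambda t^{k+1}-P$ changes sign at most $k+1$ times. If $Q$ is negative near $+\infty$, then $\lambda=0$ and there are at most $k$ sign changes. List the sign changes in decreasing order, preceded by $+\infty$ in the latter case, and pad the list with $-\infty$. Then $h_w=\one\{Q<0\}$ almost everywhere.

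For optimality, let $w$ be any solution. The classifier $h_w(v^Tz)$ has the required derivatives and attains $\qk(rv)$. For any competitor $h$, the function $h_v$ has the moments of $h_w$. If the $w_i$ are finite and distinct, let $P$ interpolate $L(t)=e^{rt-r^2/2}$ at them. Since $L^{(n)}>0$, we have $h_w=\one\{\omega<0\}=\one\{L<P\}$ almost everywhere, and \eqref{eq: np} applies in dimension one. Otherwise $h_w$ has at most $k$ jumps, so it is a threshold classifier of degree $k$. Then $h_v=h_w$ by Lemma~\ref{lem: np}(i).
\end{proof}

\subsection{Exact Loss and Rate of Convergence}

Call a measurable $u:\rr\to[-1,1]$ \textit{null} if $\E[u(T)T^j]=0$ for $0\le j\le k$. The next two lemmas show that a null function averages out to the left of $a$. The third shows that it can be arbitrary slightly to the right of $a$.

\begin{Lemma}
\label{lem: schwarz}
Let $u$ be null, and put $V(x,y)=\int u(t)\varphi(t-x)e^{iy(t-x)}dt$ and $\rho=|x+iy|$. Then $|V|\le1$ everywhere, and for $\rho\le a$,
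\[ |V(x,y)|\le(\rho/a)^ne^{(a^2-\rho^2)/4}\le e^{-(a-\rho)^2/2}. \]
\end{Lemma}
\begin{proof}
The bound $|V|\le1$ is clear. The function $g_u(z)=\int u(t)\varphi(t-z)dt$ is entire, vanishes to order at least $n$ at $0$, and satisfies $g_u(x+iy)=e^{y^2/2}V(x,y)$. So $G(z)=e^{z^2/4}g_u(z)$ satisfies
\[ |G(x+iy)|=e^{\rho^2/4}|V(x,y)|. \]
The maximum principle for $G(z)/z^n$ on $|z|\le a$ gives the first inequality. With $\theta=\rho/a$, the logarithm of that bound is $\frac{a^2}2\big(\log\theta+\frac{1-\theta^2}2\big)$. Since $\log\theta\le-(1-\theta)-\frac12(1-\theta)^2$, this is at most $-\frac{a^2}2(1-\theta)^2$.
\end{proof}

\begin{Lemma}
\label{lem: edge}
If $u$ is null, $k\ge2$ and $r>0$, then $\big|\int_{-\infty}^au(t)\varphi(t-r)dt\big|\le Ck^{-1/6}\log k$.
\end{Lemma}
\begin{proof}
Put $s=2a^{-1/3}=\Theta(k^{-1/6})$, and let $\varphi_s$ be the density of $\mathcal N(0,s^2)$. Enlarging $C$, we may assume that $s^2\le\frac12$ and $a^{1/3}\le a/2$.

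\textit{Claim.} For $0\le D\le1/s$ we have $|(u\star\varphi_s)(a-D)|\le(4/s)e^{-D/s}$.

Let $A=D+1/s\le a^{1/3}$ and $x=a-A\ge a/2$. Let $\lambda^2=s^{-2}-1$ and $c=x+\frac1{s(1-s^2)}$. Completing the square gives
\[ \varphi_s\big(t-(a-D)\big)=\frac1s\,e^{\frac1{2s^2(1-s^2)}}\,\varphi(t-x)\,e^{-\lambda^2(t-c)^2/2}. \]
The last factor equals $\E e^{iY(t-c)}$ for $Y\sim\mathcal N(0,\lambda^2)$. Therefore
\[ |(u\star\varphi_s)(a-D)|\le\frac1s\,e^{\frac1{2s^2(1-s^2)}}\,\E|V(x,Y)|. \]
Since $|x+iy|\le x+y^2/(2x)$, we have $(a-|x+iy|)_+^2\ge A^2-Ay^2/x$. Also $A\lambda^2/x\le\frac12$. Lemma~\ref{lem: schwarz} now gives
\[ \E|V(x,Y)|\le e^{-A^2/2}\,\E e^{AY^2/(2x)}\le\sqrt2\,e^{-A^2/2}\le\sqrt2\,e^{-\frac1{2s^2}-\frac Ds}. \]
The claim follows, because $\sqrt2\,e^{1/(2(1-s^2))}\le\sqrt2\,e<4$.

If $r\le a-\frac1{2s}$, the integral is at most $|V(r,0)|+\Phi(r-a)\le2e^{-1/(8s^2)}$ in absolute value. Otherwise let $\psi(t)=\varphi(t-r)\one\{t\le a\}$. This function has total variation below $1$, so $\|\psi-\psi\star\varphi_s\|_{L^1}\le s$. Splitting the integral at $a-1/s$, we get
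\begin{align*}
\Big|\int u\psi\Big|\le s+\int|u\star\varphi_s|\,\psi
&\le s+\int_0^{1/s}\min\Big\{1,\frac4se^{-D/s}\Big\}dD+\Phi\Big(-\frac1{2s}\Big)\\
&\le2s+s\log\frac4s+e^{-1/(8s^2)}.\qedhere
\end{align*}
\end{proof}

\begin{Lemma}
\label{lem: kernel}
There is a measurable kernel $\kappa$ on $(a,\infty)\times(-a,a)$ such that
\[ P(x)\varphi(x)=\int_{-a}^a\kappa(x,t)P(t)\varphi(t)\,dt\quad(P\in\Pk,\ x>a),\qquad\int_{b_\eta}^\infty|\kappa(x,t)|\,dx\le\eta\quad(0<\eta\le\tfrac12). \]
Moreover, every monic $P$ of degree $k$ satisfies $\E|P(T)|\ge\sqrt{\pi/2}\,(n/(2e))^{n/2}$.
\end{Lemma}
\begin{proof}
Write $z\in\mathbb C\setminus[-a,a]$ as $z=\frac a2(\zeta+\zeta^{-1})$ with $|\zeta|>1$, and define the analytic function
\[ H(z)=\zeta^{-n}\exp\Big(-\frac n2(1+\zeta^{-2})\Big). \]
It has three properties.
\begin{itemize}
\item As $z\to\infty$, $H(z)\sim e^{-n/2}(a/(2z))^n$.
\item At $t=a\cos\theta$, its boundary values $H_\pm(t)$ from above and below are complex conjugates. Their modulus is $e^{-n\cos^2\theta}=e^{-t^2/2}$.
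\item At $x=a\cosh\theta$ with $\theta>0$, we have $\xi(x)=\frac n2\sinh2\theta-n\theta$ and $x^2/2=\frac n2(1+\cosh2\theta)$. Hence $H(x)=e^{\xi(x)-x^2/2}$.
\end{itemize}
For $P\in\Pk$, the product $PH$ vanishes at infinity and is bounded near $[-a,a]$. Shrinking the contour in Cauchy's formula onto this interval gives
\begin{equation}
\label{eq: cauchy}
P(x)H(x)=\frac1\pi\int_{-a}^a\frac{P(t)e^{-t^2/2}\beta(t)}{x-t}\,dt,\qquad\beta(t):=-e^{t^2/2}\,\mathrm{Im}\,H_+(t)\in[-1,1].
\end{equation}
So the identity holds with $\kappa(x,t)=e^{-\xi(x)}\beta(t)/(\pi(x-t))$.

The function $\xi$ is convex with $\xi(a)=0$, so $\frac1{x-t}\le\frac1{x-a}\le\frac{\xi'(x)}{\xi(x)}$. Hence
\[ \int_{b_\eta}^\infty|\kappa(x,t)|\,dx\le\frac{e^{-\xi(b_\eta)}}{\pi\xi(b_\eta)}=\frac\eta{\pi\log(1/\eta)}\le\eta. \]
For monic $P$ of degree $k$, multiply \eqref{eq: cauchy} by $x$ and let $x\to\infty$. This yields $e^{-n/2}(a/2)^n\le\frac{\sqrt{2\pi}}\pi\E|P(T)|$, which is the last claim.
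\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: loss}]
\textit{The formula.} If $u$ is null, then $(1-u)/2$ has the moments of the constant $\frac12$. Theorem~\ref{thm: cert}(b) therefore gives
\begin{equation}
\label{eq: null}
g_u(r)\le\Ek(r)\quad\text{for every null }u,
\end{equation}
with equality for the null function $u^*=1-2h_{w^*}$. For any $f$ and any solution $w$ of \eqref{eq: system}, the function $f_v-h_w$ is null. Hence $g-\pk\le g-\qk\le\Ek(r)$ at $\delta$.

Conversely, averaging a polynomial in $\Pk$ over $Z^\perp$ leaves a polynomial of degree at most $k$ in $v^Tz$. So the hard classifiers $h(z)=h_{w^*}(v^Tz)$ and $f=1-h$ both have the moments of $\frac12$ in $\rr^d$. For this $f$ we get $g(\delta)-\pk(\delta)\ge g_f(\delta)-g_h(\delta)=\Ek(r)$.

\textit{The bounds \eqref{eq: rate}.} The upper bounds are Lemma~\ref{lem: schwarz} for $u^*$ at $(r,0)$.

For the lower bound, note that the $w_i^*$ are finite and distinct. Otherwise Lemma~\ref{lem: np}(i) would give $h_{w^*}=\frac12$. So $u^*=\mathrm{sign}\,\omega$ almost everywhere, where $\omega=\prod_i(t-w_i^*)$. Let $F(t)=\frac12(e^{rt}+(-1)^ne^{-rt})$, so that $F^{(n)}(t)=r^n\cosh rt\ge r^n$. Let $P$ interpolate $F$ at $w^*$. Applying \eqref{eq: null} to $u^*(t)$ and to $(-1)^nu^*(-t)$, we obtain
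\[ e^{r^2/2}\Ek(r)\ge\E[u^*F]=\E[u^*(F-P)]\ge\frac{r^n}{n!}\,\E|\omega(T)|. \]
Lemma~\ref{lem: kernel} at order $k+1$, together with $(1+1/n)^{n+1}\ge e$, gives
\[ \E|\omega(T)|\ge\sqrt{\frac\pi2}\Big(\frac{n+1}{2e}\Big)^{(n+1)/2}\ge\frac{\sqrt{\pi n}}2\Big(\frac n{2e}\Big)^{n/2}. \]
Since $n!\le e\sqrt n\,(n/e)^n$, the lower bound holds with the constant $\sqrt\pi/(2e)>0.3$.

\textit{The profile \eqref{eq: profile}.} Splitting $g_{u^*}(r)$ at $a$ and using Lemma~\ref{lem: edge} gives $\Ek(r)\le\Phi(r-a)+Ck^{-1/6}\log k$. For the other direction, let $b=b_{1/k}$. By Lemma~\ref{lem: kernel}, the function
\[ u(t)=\one\{t>b\}-\one\{|t|<a\}\int_b^\infty\kappa(x,t)\,dx \]
is null. Hence $\Ek(r)\ge g_u(r)\ge\Phi(r-b)-1/k\ge\Phi(r-a)-(b-a)-1/k$, and \eqref{eq: b} completes the proof.
\end{proof}

\subsection{The Safety Region of a Given Classifier}

\begin{proof}[Proof of Theorem~\ref{thm: horizon}]
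(a) We have $\qk(\delta)\ge\int_{-\infty}^ah_w(t)\varphi(t-r)dt$. Now apply Lemma~\ref{lem: edge} to the null function $f_v-h_w$.

(b) Write points of $\rr^d$ as $(t,z')$, where $t=v^Tz$ and $z'$ is the component orthogonal to $v$. For $0<\eta'\le\eta$ and $b=b_{\eta'}$, define
\[ h(t,z')=f(t,z')\one\{t\le b\}+\one\{|t|<a\}\int_b^\infty\kappa(x,t)f(x,z')\,dx. \]
The second term is at most $\eta'$ in absolute value, so $h\in\F$. By Lemma~\ref{lem: kernel} and Fubini's theorem, $h(\cdot,z')$ and $f(\cdot,z')$ have the same moments for every $z'$. Integrating over $z'$ gives $J_kh=J_kf$. Since $h=0$ for $t>b$,
\[ \pk(\delta)\le g_h(\delta)\le\min\big\{\Phi(b-r),\ g^{[a]}(\delta)+(b-a)+\eta'\big\}. \]
Take $\eta'=\eta$ for the first claim. For the second, take $\eta'=\eta/k$ and use \eqref{eq: b}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: dichotomy}]
Suppose $J_kf$ is a boundary point of the convex set $J_k\F$. Then $f$ maximizes $\E[fP]$ over $\F$ for some nonzero $P\in\Pk$. So $f=\one\{P>0\}$ almost everywhere, and Theorem~\ref{thm: cert}(a) applies.

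Otherwise $J_kf$ is an interior point. For small $\eta>0$ we then have $J_k\big(\frac{f-\eta}{1-2\eta}\big)=J_kh$ for some $h\in\F$. The classifier $\eta+(1-2\eta)h$ has the same derivatives as $f$, and hence the same $\SR$. This region is bounded by Theorem~\ref{thm: horizon}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: range}]
A point with $g(\delta)\ge\frac12+\epsilon$ is certified whenever $\Ek(r)<\epsilon$. So \eqref{eq: rate} and \eqref{eq: profile} give the two lower bounds, since $a=\sqrt{2k}+o(1)$.

For the upper bound, fix $t\in(\Phi^{-1}(\epsilon),0)$. Choose $\eta>0$ so small that $(1-\eta)\Phi(t)-\eta\ge\epsilon$ and that $c=(\frac12-\eta)/\Phi(-t)$ lies in $(\frac12,1-\eta]$. Let $f=c$ on $\{v^Tz\le a\}$ and $f=1-\eta$ elsewhere. At $\delta=(a+t)v$ we have $g^{[a]}(\delta)=\frac12-\eta$ and $g(\delta)\ge\frac12+\epsilon$. By Theorem~\ref{thm: horizon}(b), $\pk(\delta)<\frac12$ for all large $k$, so $\Rk(\epsilon)\le a+t$. Now let $t$ decrease to $\Phi^{-1}(\epsilon)$.

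Finally, consider the set of $\delta$ at which some $f$ has $g(\delta)\ge\frac12+\epsilon$ and $\pk(\delta)\le\frac12$. The range is the infimum of the norm over this set. The set is rotation invariant, and $\min_{\|v\|_2=1}\|v\|_p=\min\{1,d^{1/p-1/2}\}$.
\end{proof}

\section{Proofs for An Optimal Smoothing Measure for Every Order}

\begin{proof}[Proof of Theorem~\ref{thm: measure}(a)]
Let $\hat\psi(\theta)=\sqrt{2/\pi}\,\cos\theta\;\one\{|\theta|\le\pi/2\}$. Its unitary inverse Fourier transform is $\psi(t)=\frac2\pi\frac{\cos(\pi t/2)}{1-t^2}$, so $\nu=\psi^2$. By Plancherel's theorem, $\int\nu=\int\hat\psi^2=1$ and $\int t^2\nu=\int(\hat\psi')^2=1$. All derivatives of $\psi$ lie in $L^2$. By Leibniz's rule and Cauchy--Schwarz, all derivatives of $\nu$ lie in $L^1$.

Let $\Psi=\psi^{\otimes d}$, and let $u=f-h$ with $f,h\in\F$ and $J_ku=0$. Since $\hat\Psi$ has compact support, $z\mapsto\Psi(\cdot-z\delta)$ is an entire function with values in $L^2$. Hence
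\[ G(z)=\int u(y)\,\Psi(y-z\delta)^2\,dy \]
is entire. It equals $g_u(z\delta)$ for real $z$, so it vanishes to order at least $n$ at $0$. By Plancherel's theorem again,
\[ |G(z)|\le\|\Psi(\cdot-z\delta)\|_{L^2}^2=\E\exp\big(2\,\mathrm{Im}(z)\,\Theta^T\delta\big), \]
where $\Theta$ has i.i.d.\ coordinates with density $\hat\psi^2$.

Write $\delta=\delta'+\delta''$ with $\|\delta'\|_1\le cn$ and $\|\delta''\|_2\le c\sqrt n$. The $\Theta_i$ are centered and bounded by $\pi/2$. So $|\Theta^T\delta'|\le\pi cn/2$, and Hoeffding's lemma gives $\E e^{t\Theta^T\delta''}\le e^{\pi^2t^2c^2n/8}$ for real $t$. Therefore
\[ |G(z)|\le\exp\Big(n\Big(\pi c|z|+\frac{\pi^2c^2|z|^2}2\Big)\Big). \]
Since $\Delta_k\le1$, we may assume $12c<1$. The maximum principle for $G(z)/z^n$ on $|z|\le1/(5c)$ gives
\[ |g_u(\delta)|=|G(1)|\le\big(5c\,e^{\pi/5+\pi^2/50}\big)^n\le(12c)^n.\qedhere \]
\end{proof}

For part (b), we first find a large low-dimensional cube along which the noise is small. We then show that this cube contains more well-separated points than there are derivatives.

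\begin{Lemma}
\label{lem: cube}
Let $S\not\subset800K_m$ be symmetric and convex, and suppose $\E\|X\|_2^2\le d$. Put $q=\min\{m,d\}$ and $\ell=800m/q$. There is a $q\times d$ matrix $W$ with orthonormal rows such that $\E\|WX\|_2^2\le q$ and $W^T[-\ell,\ell]^q\subset S$.
\end{Lemma}
\begin{proof}
If $y\in S$, then $S$ contains every vector dominated by $y$ coordinatewise in absolute value. Take $y\in S\setminus800K_m$ with $y_1\ge\dots\ge y_d\ge0$. Write $y=y'+y''$, where $y'$ keeps the first $q$ coordinates. Then $\|y'\|_1>800m$ or $\|y''\|_2>800\sqrt m$.

In the first case, average $y'$ over the permutations of its first $q$ coordinates. This shows that $S$ contains the cube $[-\ell,\ell]^q$ on any $q$ coordinates. Let $W$ select the $q$ coordinates with the smallest $\E X_i^2$.

In the second case $q=m<d$ and $\ell=800$. For $1\le j\le m$, let $y^j$ keep the coordinates of $y$ whose index is congruent to $j$ modulo $m$. Set $y_i=0$ for $i>d$. By monotonicity,
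\[ \|y^j\|_2^2=\sum_{l\ge0}y_{j+lm}^2\ge\sum_{l\ge0}\frac1m\sum_{i=(l+1)m+1}^{(l+2)m}y_i^2=\frac{\|y''\|_2^2}m>\ell^2. \]
So $\sum_jt_jy^j/\|y^j\|_2\in S$ whenever all $|t_j|\le\ell$. Let $U$ be a uniformly random signed permutation matrix, and let $W$ have rows $Uy^j/\|y^j\|_2$. These rows are orthonormal, and $W^T[-\ell,\ell]^q\subset S$ for every $U$. The average of $\|WX\|_2^2$ over $U$ is $q\|X\|_2^2/d$, so some $U$ has $\E\|WX\|_2^2\le q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: measure}(b)]
Let $S\not\subset800K_m$ be symmetric and convex. We find $\delta\in S$ with $\pk(\delta)<\frac12$. Take $q,\ell,W$ from Lemma~\ref{lem: cube}, and put $Y=WX$. By Markov's inequality, $\prob(\|Y\|_2\ge2\sqrt q)\le\frac14$.

\textit{Counting.} Let $t_1,\dots,t_M$ be a maximal subset of $[-\ell,\ell]^q$ with pairwise distances at least $4\sqrt q$. The open balls $A_j$ of radius $2\sqrt q$ around the $t_j$ are disjoint. The balls of radius $4\sqrt q$ cover the cube, and each has volume at most $(4\sqrt{2\pi e})^q\le18^q$. Hence $M\ge(\ell/9)^q$.

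The number of derivatives of order at most $k$ in $q$ variables is $N=\binom{q+k}q\le(2em/q)^q$. The hypotheses give $q\ge\log_4(1/\eta)$, so
\[ \frac NM\le\Big(\frac{18e}{800}\Big)^q\le16^{-q}\le\eta^2. \]

\textit{An invisible perturbation.} Let $J$ be the $N\times M$ matrix whose $j$-th column lists the derivatives at $0$ of the function $t\mapsto\prob(t+Y\in A_j)$. This function is smooth, since it is the smoothing of $\one_{A_j}(Wz)$ evaluated at $W^Tt$. Let $\Pi$ be the orthogonal projection of $\rr^M$ onto the row space of $J$. Since $\operatorname{tr}\Pi\le N$, some $i$ has $\Pi_{ii}\le\eta^2$. Since $\sum_j\Pi_{ji}^2=\Pi_{ii}$, we also have $|\Pi_{ji}|\le\eta$ for all $j$. Define
\[ u=\one_{A_i}-\sum_{j=1}^M\Pi_{ji}\one_{A_j},\qquad h(z)=(1-\eta)\big(1-u(Wz)\big). \]
If $Wz\in A_i$, then $h(z)=(1-\eta)\Pi_{ii}\in[0,\eta^2]$. Otherwise $|u(Wz)|\le\eta$, so $h(z)\in[0,1-\eta^2]$. Thus $h\in\F$.

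Since $J(I-\Pi)=0$, all derivatives of order at most $k$ of $G(t)=\E\,u(t+Y)$ vanish at $0$. As $g_h(z)=(1-\eta)(1-G(Wz))$, the chain rule gives $J_kh=J_kf$. At $\delta=W^Tt_i\in S$ we obtain
\[ \pk(\delta)\le g_h(\delta)\le\eta^2+\prob(t_i+Y\notin A_i)\le\tfrac1{16}+\tfrac14<\tfrac12.\qedhere \]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: optimal}]
Part (a) with $c=\frac1{50}$ gives $\Delta_k<\frac14$ on the ball of radius $\iota/50$. For the upper bound take $f\equiv\frac34$, so that $m=n$ in part (b). Every ball of radius below $\Rk(\frac14)$ lies in $\SR$, and hence in $800K_n$.

For $\ell_p$ norms, we check that $\iota$ lies between the entry in the last row of Table~\ref{tbl: range} and twice that entry. If $p\le2$ and $\|\delta\|_p^p\le n$, then the coordinates exceeding $1$ in absolute value have $\ell_1$ norm at most $n$. The others have $\ell_2$ norm at most $\sqrt n$. So $\iota\ge n^{1/p}$. The other two lower bounds follow from H\"older's inequality, since $K_n$ contains $\sqrt nB_2$ and $nB_1$.

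Conversely, if a vector with $s$ coordinates equal to $t>0$ lies in $K_n$, then $st\le n+\sqrt{ns}$. Taking $s=n$ for the first column and $s=d$ for the other two gives the upper bounds.

For the Gaussian row, \eqref{eq: rate} gives $\Ek(r)<\frac14$ for $r\le a/7$. Theorem~\ref{thm: horizon}(b) with $f\equiv\frac34$ bounds the $\ell_2$ range by $b_{1/4}\le a+2$. So the $\ell_2$ range is $\Theta(\sqrt n)$, and Corollary~\ref{cor: range} converts it to $\ell_p$.
\end{proof}

\section{Proofs for Certification from Estimated Derivatives}

\begin{proof}[Proof of Proposition~\ref{prop: est}]
Let $L(t)=e^{rt-r^2/2}$. By the interpolation remainder, $L-P^*$ has the sign of the null function $u^*$. Hence $\|L-P^*\|_1=\E[u^*L]=\Ek(r)$. It follows that
\[ \Big|g(\delta)-\sum_jc_jy^{(j)}-\frac{1-c_0}2\Big|=\Big|\E\big[(f_v-\tfrac12)(L-P^*)\big]\Big|\le\frac{\Ek(r)}2. \]
Also $\|P^*\|_1\le1+\Ek(r)\le2$, so hypercontractivity gives $(\sum_jc_j^2\,j!)^{1/2}=\|P^*\|_2\le2\cdot3^k$. By Cauchy--Schwarz,
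\[ \Big|\sum_jc_j\big(\hat y^{(j)}-y^{(j)}\big)\Big|\le2\cdot3^k\tau. \]
Combining the two displays proves both inequalities.
\end{proof}

\end{document}
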